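# Untagged dependent pairs in a type system with lambda-typed lambda-expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Weber's system $\mathtt d$, a proof of an existential statement is a pair with a type tag, which serves to make types unique. We ask whether the tag is also needed to make proof checking decidable, and show that it is. The untagged variant $\mathtt d^-$ has a closed expression $U$, containing a single pair, such that under every context an atomic proposition $G$ is provable exactly when $U$ has a certain type $T_G$.

We classify two problems, validity in $\mathtt d^-$ and the restoration of tags, under all combinations of three restrictions: normal form, absence of case distinctions, and passive (record-like) first components of pairs. Among these combinations, validity is decidable exactly when case distinctions are absent and one of the other two restrictions holds. Restoration is decidable exactly when first components are passive. All other cases are $\Sigma^0_1$-complete. We also show that $\mathtt d^-$ is not conservative over $\mathtt d$, and that type checking is undecidable in the $\lambda\Pi$-calculus (without $\eta$) with annotated abstractions and unannotated dependent pairs.

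## 1. Introduction and Overview

The components of a dependent pair do not determine its type. Type systems with strong sums therefore commonly attach a type to the pair, e.g. [Luo89]. In Weber's system $\mathtt d$ [Web20] this is done by a *protected definition* $[y\doteq a,c:D]$, with *witness* $a$, second component $c$, and *tag* $D$. Section 5.4 of [Web20] considers dropping the tag. The rules with and without it are:

$$
(\mathit{def})\ \frac{\Gamma\vdash a:b\quad \Gamma\vdash c:D\{a/y\}\quad \Gamma,y:b\vdash D}{\Gamma\vdash[y\doteq a,c:D]:[y!b]D}
\qquad
(\mathit{pair})\ \frac{\Gamma\vdash a:b\quad \Gamma\vdash c:D\{a/y\}\quad \Gamma,y:b\vdash D}{\Gamma\vdash\langle a,c\rangle:[y!b]D}
$$

Here $[y!b]D$ is existential abstraction, and $\Gamma\vdash D$ says that $D$ has some type. We write $\mathtt d^-$ for the system with (*pair*) in place of (*def*). Weber observes that the invariant behind strong normalization survives this change, and that a pair can now have several types.

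This suggests a further question: **can proofs still be checked when the tags are gone?** It has two readings.

- *Validity:* does a given closed expression have a type in $\mathtt d^-$?
- *Completion:* can tags be inserted into it so that it has a type in $\mathtt d$?

Both problems look harmless. Every bound variable still carries its type, valid expressions are strongly normalizing, and a tag seems only to record which occurrences of the witness are abstracted. However, a witness may be a function that discards its argument. A tag can then contain a subexpression that appears neither in the type of the second component nor in the type of the whole proof. This subexpression must still be well typed, and we will force it to contain a proof of a prescribed proposition.

To locate the boundary of decidability, we consider three restrictions on the input.

- **(N)** It is in normal form.
- **(C)** It contains no case distinction.
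- **(P)** Its witnesses are *passive*. Roughly, they reduce to records with no abstraction, case distinction or injection as a field.

Table 1 gives the answer (Theorem 4.16).

| Restrictions | Validity in $\mathtt d^-$ | Completion to $\mathtt d$ |
|---|---|---|
| none, N alone, or C alone | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
| N and C | decidable | $\Sigma^0_1$-complete |
| P, with or without N | $\Sigma^0_1$-complete | decidable |
| P and C, with or without N | decidable | decidable |

*Table 1. The two problems under the eight combinations of restrictions.*

The middle rows show that each problem is decidable on a class where the other is not. The undecidability in the second row uses the characteristic feature of lambda-typed systems, that every valid expression can serve as a type.

Earlier undecidability results for dependent types, notably Dowek's [Dow93], omit the types of bound variables. Here all of these are present, and one missing tag suffices. Section 5 compares the results and transfers the undecidability of type checking to the $\lambda\Pi$-calculus with dependent pairs.

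Section 2 defines the systems and the problems. Section 3 gives examples, including the expression $U$. Section 4 contains the proofs.

## 2. Definition

### 2.1. Expressions and reduction

**Definition 2.1 (Expressions).** The expressions of $\mathtt d$ are generated from the constant $\tau$ and variables by

- universal and existential abstraction, $[x:a]b$ and $[x!a]b$;
- application $(a\,b)$, projections $a.1$ and $a.2$, and negation $\neg a$;
- products $[a,b]$, sums $[a+b]$, injections $[a,:b]$ and $[:a,b]$, and case distinctions $[a\,?\,b]$;
- protected definitions $[y\doteq a,c:D]$, which bind $y$ in $D$ only.

In $\mathtt d^-$, *pairs* $\langle a,c\rangle$ replace protected definitions. In both forms, $a$ and $c$ are the *components*. An *elimination* is a variable, an application, a projection or a negation.

We work up to renaming of bound variables. We write $a\{b/x\}$ for substitution and $|a|$ for the number of nodes of $a$. Applications associate to the left. If $x$ is not free in $b$, we write $[a\Rightarrow b]$ for $[x:a]b$. Note that $[a\Rightarrow b]$ is an implication when used as a type and a constant function when used as an element.

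**Definition 2.2 (Reduction).** Reduction is generated, in all positions, by the following rules.

- ($\beta$) Both $([x:a]b\;c)$ and $([x!a]b\;c)$ reduce to $b\{c/x\}$. Moreover $([a\,?\,b]\;[c,:e])\to(a\,c)$ and $([a\,?\,b]\;[:e,c])\to(b\,c)$.
- ($\pi$) A projection of a product, sum, pair or protected definition reduces to the corresponding component.
- ($\nu$) $\neg\neg a\to a$, $\ \neg[a,b]\to[\neg a+\neg b]$, $\ \neg[a+b]\to[\neg a,\neg b]$, $\ \neg[x:a]b\to[x!a]\neg b$, and $\neg[x!a]b\to[x:a]\neg b$. Moreover $\neg a\to a$ if $a$ is $\tau$, an injection, a case distinction, a pair or a protected definition.

We write $\equiv$ for the generated congruence and $\mathrm{nf}(a)$ for the normal form of $a$.

### 2.2. Typing and validity

**Definition 2.3 (Typing).** The system $\mathtt d$ has the rule (*def*) and the rules of Table 2. The system $\mathtt d^-$ has the rule (*pair*) and the rules of Table 2. An expression is *valid* under $\Gamma$ if it has a type under $\Gamma$. It is *inhabited* under $\Gamma$ if it is the type of some expression under $\Gamma$.

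| Rule | Premises | Conclusion |
|---|---|---|
| ax | | $\vdash\tau:\tau$ |
| start | $a$ valid | $\Gamma,x:a\vdash x:a$ |
| weak | $a:b$, and $c$ valid | $\Gamma,x:c\vdash a:b$ |
| conv | $a:b$, $\ b\equiv c$, and $c$ valid | $a:c$ |
| abs | $\Gamma,x:a\vdash b:c$ | $[x:a]b:[x:a]c$ and $[x!a]b:[x:a]c$ |
| appl | $a:[x:c]e$ and $b:c$ | $(a\,b):e\{b/x\}$ |
| ch | $a:[x!b]c$ | $a.1:b$ and $a.2:c\{a.1/x\}$ |
| prd, sum | $a:c$ and $b:e$ | $[a,b]:[c,e]$ and $[a+b]:[c,e]$ |
| pr | $a:[b,c]$ | $a.1:b$ and $a.2:c$ |
| inj | $a:b$, and $c$ valid | $[a,:c]:[b+c]$ and $[:c,a]:[c+b]$ |
| case | $a:[c_1\Rightarrow e]$, $\ b:[c_2\Rightarrow e]$, and $e$ valid | $[a\,?\,b]:[[c_1+c_2]\Rightarrow e]$ |
| neg | $a:b$ | $\neg a:b$ |

*Table 2. The common rules. The context is $\Gamma$ where none is shown.*

A context $\Gamma$ is *valid* if $\Gamma\vdash\tau:\tau$. We write $[\Gamma]a$ for the universal abstraction of $a$ over the declarations of $\Gamma$.

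### 2.3. Completions and passive witnesses

**Definition 2.4 (Completion).** *Erasure* turns every protected definition into a pair by deleting its tag. A *completion* of an expression of $\mathtt d^-$ is an expression of $\mathtt d$ that erases to it.

Erasure maps reductions to reductions, normal forms to normal forms, and derivations of $\mathtt d$ to derivations of $\mathtt d^-$.

**Definition 2.5 (Passive expressions).** A normal expression is *passive* if it is $\tau$, an elimination, or a product, sum, pair or protected definition with two passive components. An expression satisfies (P) if each of its witnesses reduces to a passive normal form.

**Definition 2.6 (Atoms).** An *atom* under $\Gamma$ is an expression of type $\tau$ under $\Gamma$ that is built from variables by application alone.

## 3. Examples

### 3.1. A pair with infinitely many types

The constant function $w=[\tau\Rightarrow\tau]$ has the type $[\tau\Rightarrow\tau]$. Since $(w\,e)\equiv\tau$, we have

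$$\langle w,\tau\rangle:[y![\tau\Rightarrow\tau]](y\,e)$$

for every $e$ of type $\tau$, for instance for $\tau$, $(y\,\tau)$, $(y\,(y\,\tau))$, and so on. The pair carries no information about $e$.

### 3.2. A pair used as a type

The pair $\langle\tau,\tau\rangle$ has both types $S_1=[y!\tau]\tau$ and $S_2=[y!\tau]y$. Let

$$\Xi=(\,p:\tau,\ \ f:[x:S_1][x\Rightarrow p],\ \ g:[x:S_2]x\,).$$

In $\mathtt d^-$ we have $\Xi\vdash(f\,\langle\tau,\tau\rangle\,(g\,\langle\tau,\tau\rangle)):p$. In $\mathtt d$ the two pairs would need different tags, and the application of $f$ would fail. Proposition 4.3 shows that no other proof exists in $\mathtt d$.

### 3.3. Horn programs

Let $S\subseteq\mathbb N$ be recursively enumerable. There is a finite set of Horn clauses over zero and successor, with a predicate $R$, such that $R(n)$ is derivable exactly when $n\in S$ [SS82]. Let $\Gamma_S$ declare

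- $o:\tau$, $\ 0:o$ and $\mathit{suc}:[o\Rightarrow o]$;
- each predicate, with the type $[o\Rightarrow\cdots[o\Rightarrow\tau]\cdots]$ of its arity;
- for each clause, a variable of type $[x_1:o]\cdots[x_m:o][A_1\Rightarrow\cdots[A_l\Rightarrow A_0]\cdots]$.

Let $G_n$ be the atom obtained by applying $R$ to the numeral for $n$. If $n\in S$, a Horn derivation gives an inhabitant of $G_n$ built from variables by application.

### 3.4. A tag that must contain a proof

A *simple type* is built from $\tau$ by $[b_1\Rightarrow b_2]$, $[b_1,b_2]$ and $[b_1+b_2]$. For each simple type $b$ we define a closed element $w_b:b$, and an operation $\mathrm{obs}_b$ taking expressions of type $b$ to expressions of type $\tau$.

| $b$ | $w_b$ | $\mathrm{obs}_b(e)$ |
|---|---|---|
| $\tau$ | $\tau$ | $e$ |
| $[b_1\Rightarrow b_2]$ | $[b_1\Rightarrow w_{b_2}]$ | $\mathrm{obs}_{b_2}((e\,w_{b_1}))$ |
| $[b_1,b_2]$ | $[w_{b_1},w_{b_2}]$ | $\mathrm{obs}_{b_1}(e.1)$ |
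| $[b_1+b_2]$ | $[w_{b_1},:b_2]$ | $([[b_1\Rightarrow\tau]\,?\,[b_2\Rightarrow\tau]]\;e)$ |

By induction on $b$, we have $\mathrm{obs}_b(w_b)\equiv\tau$.

Fix a simple type $b$ containing $\Rightarrow$ or $+$, and put $w=w_b$. Apply projections to a variable $y:b$ until the result $e$ has an implication or a sum as its type.

- If $e:[b_1\Rightarrow b_2]$, put $s=b_1$ and $O=\mathrm{obs}_{b_2}((e\,z))$.
- If $e:[b_1+b_2]$, put $s=\tau$ and $O=([[b_1\Rightarrow[\tau\Rightarrow\tau]]\,?\,[b_2\Rightarrow[\tau\Rightarrow\tau]]]\;e\;z)$.

In both cases $O$ is normal, contains $z$ once, and satisfies

$$y:b,\ z:s\vdash O:\tau,\qquad O\{w/y\}\equiv\tau .$$

If $b$ contains no sum, then $O$ contains no case distinction. The basic instance is $b=w=[\tau\Rightarrow\tau]$, with $s=\tau$ and $O=(y\,z)$.

**Definition 3.1 (The expression $U_b$ and the types $T_G$).** Put

$$
\begin{aligned}
\Delta&=(\,X:[\tau\Rightarrow\tau],\ \ h:[v:\tau][v\Rightarrow(X\,v)]\,),\\
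A&=[v:\tau][(X\,v)\Rightarrow s], & c&=[A\Rightarrow\tau],\\
u_1&=[\tau\Rightarrow\tau], & u_2&=[v:\tau][v\Rightarrow\tau].
\end{aligned}
$$

Let $\sigma$ be the substitution $\{u_1/X,u_2/h\}$, which is well typed. For an atom $G$, put

$$
U_b=([\Delta]\langle w,c\rangle\ \ u_1\ \ u_2),\qquad
D_G=[k:[\tau\Rightarrow[\tau\Rightarrow s]]]\,O\{(k\,G\,\tau)/z\},\qquad
T_G=[y!b]D_G .
$$

We write $U$ for the basic instance of $U_b$.

The expression $U_b$ is closed and does not depend on $G$. Since $c$ is its own type, giving $U_b$ the type $T_G$ requires a family $D$ with

$$\Gamma,\Delta,y:b\vdash D,\qquad D\{w/y\}\equiv c,\qquad D\sigma\equiv D_G. \tag{$*$}$$

If $\Gamma\vdash g:G$, then

$$D=[k:A]\,O\{(k\,G\,(h\,G\,g))/z\}$$

solves $(*)$. The proof $g$ is discarded by $w$ in the first equation and by $u_2$ in the second. We will show that every solution yields a proof of $G$.

## 4. Properties

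Statements apply to each of $\mathtt d$ and $\mathtt d^-$ unless a system is named.

### 4.1. Basic properties of typing

We use the *norms* of [Web20, §4.3]. These are binary trees with leaves $\tau$, which record the simply typed skeleton of an expression. An abstraction has the norm $[m,n]$, where $m$ and $n$ are the norms of its domain and body. Among normal expressions, only $\tau$ and eliminations can have norm $\tau$. We give a pair the norm formed from the norms of its components.

**Lemma 4.1 (Basic properties).**

1. Reduction is confluent.
2. Typing is preserved by weakening, by well-typed substitution, and by replacing a declared type by a valid congruent one. Types are valid. Subexpressions of valid expressions are valid under the enclosing declarations.
3. (Generation.) If $\Gamma\vdash a:T$, then $T$ is congruent to a type given to $a$ by a rule for its outermost operator, from premises derivable under $\Gamma$. For a variable this is its declared type, and for $\tau$ it is $\tau$.
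4. Types are preserved by reduction.
5. A valid expression has a norm, equal to that of its types. Reduction preserves norms, and expressions with a norm are strongly normalizing.
6. In $\mathtt d$, types are unique up to congruence, validity is decidable, and a type of a valid expression is computable.

*Proof.* For $\mathtt d$ these are results of [Web20, §4].

For (1) there is a direct argument in both systems. The $\beta$- and $\pi$-rules form an orthogonal combinatory reduction system and are therefore confluent [KOR93]. The $\nu$-rules terminate: let negation double the weight of its argument, and let every other node add one to the weights of its arguments. Their critical pairs all come from $\neg\neg$ and are joinable. The two groups of rules are left-linear and do not overlap, and the $\nu$-rules copy nothing. Hence the two relations commute, and their union is confluent by the Hindley–Rosen lemma.

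Weber's inductions for (2)–(4) do not use uniqueness of types. The rule (*pair*) has the same premises and result type as (*def*), so those for (2) and (3) carry over. For (4), let $\langle a,c\rangle:[y!b]D$ be obtained by (*pair*). The new cases are as follows.

- Every type of $\langle a,c\rangle.1$ or $\langle a,c\rangle.2$ is congruent to $b$ or $D\{a/y\}$ respectively, for some such $b$ and $D$. It is therefore a type of $a$ or $c$ respectively.
- Every type of $\neg\langle a,c\rangle$ is a type of $\langle a,c\rangle$.
- If $a\to a'$, then $a':b$ by induction. So $D\{a'/y\}$ is valid, $c:D\{a'/y\}$ by conversion, and (*pair*) applies again. A step in $c$ is immediate by induction.

For (5), the new case of Weber's induction is (*pair*). There $a$ and $c$ have the norms of $b$ and $D$, so the pair has the norm of $[y!b]D$. Now translate each $\langle a,c\rangle$ to $[y\doteq a,c:c]$ with $y$ fresh. This preserves norms and maps each reduction step to at least one step. The remaining claims therefore follow from those for $\mathtt d$. ∎

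**Lemma 4.2 (Normal eliminations).** A valid normal elimination is a variable or has one of the forms $\neg e$, $\ e.i$, $\ (e\,a)$, $\ ([a\,?\,b]\;e)$, where $e$ is an elimination. In the last form, $e$ has a sum as a type.

Moreover, a normal expression is an elimination if one of its normal types is an elimination, a pair or a protected definition.

*Proof.* In the listed positions, any other choice of $e$ gives a redex or, by generation, an invalid expression. For the second claim, generation shows that the normal types of the other expressions are $\tau$, abstractions, products and sums. ∎

**Proposition 4.3 (Non-conservativity).** The closed type $[\Xi]p$ of Section 3.2, which contains no pair, is inhabited in $\mathtt d^-$ but not in $\mathtt d$.

*Proof.* It remains to treat $\mathtt d$. A normal expression of type $S_1$ or $S_2$ is a protected definition or an elimination. By induction with Lemma 4.2, every valid normal elimination under $\Xi$ is built from $p$, $f$ or $g$ by applications and negations. Its normal type is $\tau$, $p$, a universal abstraction, or an expression of type $S_2$.

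Suppose that $M:p$ with $M$ normal. Then $M$ is an elimination. Since $p$ does not have type $S_2$, the head of $M$ is $f$, with arguments $N:S_1$ and $M':N$. By Lemma 4.2, $M'$ is an elimination, so $N$ belongs to the above list of types. By uniqueness of types, no member of that list has type $S_1$. ∎

Call a valid context *first-order* if every declared type has the form $[x_1:a_1]\cdots[x_m:a_m]a_0$, where $a_1,\dots,a_m$ are atoms and $a_0$ is $\tau$ or an atom. The context $\Gamma_S$ is first-order.

**Lemma 4.4 (First-order contexts).** Let $\Gamma$ be first-order.

1. A valid normal elimination under $\Gamma$ is built from a declared variable by applications and negations. Its only normal type is the corresponding instance of a suffix of the declared type.
2. Suppose that $\Gamma$ extends $\Gamma_S$, and that no additional declaration ends in an atom headed by a predicate of the program. Then $G_n$ is inhabited under $\Gamma$ if and only if $n\in S$.

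*Proof.* (1) Use induction and Lemma 4.2. The bound variables of a declared type occur only as arguments inside atoms. So instances of its suffixes by normal arguments are normal, and are never products, sums or existential abstractions. This excludes projections and applied case distinctions.

(2) One direction was noted in Section 3.3. For the other, define $\mathrm{val}((\mathit{suc}\;t))=\mathrm{val}(t)+1$, and $\mathrm{val}(t)=0$ for all other $t$. Let $M$ be normal, with normal type $(R'\,t_1\cdots t_j)$ for a predicate $R'$ of the program. We claim that $R'(\mathrm{val}(t_1),\dots,\mathrm{val}(t_j))$ is derivable.

By Lemma 4.2 and part (1), $M$ is, apart from negations, a clause variable applied to expressions of type $o$ and to smaller normal proofs of the instantiated premises. The function $\mathrm{val}$ commutes with the formation of terms from $0$ and $\mathit{suc}$. So the claim follows by induction on $M$. ∎

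### 4.2. Substitution of constant functions

We need to recover part of an unknown expression from the normal form of one of its instances.

**Definition 4.5 (Core, chain).** The *core* of an abstraction is the core of its body. The core of $(a\,b)$, $a.i$ or $\neg a$ is the core of $a$. Every other expression is its own core.

A *chain on* $x$ is an expression obtained from the variable $x$ by the operations $e\mapsto(e\,a)$, $\ e\mapsto e.i$ and $e\mapsto\neg e$.

**Lemma 4.6 (Rigidity).** Let $\theta$ be a substitution such that the core of each $\theta(x)$ is $\tau$ or a free variable. Let $D$ be normal, let $D\theta$ be strongly normalizing, and put $D'=\mathrm{nf}(D\theta)$.

1. If $D$ is a chain on a variable $x$ in the domain of $\theta$, then $D'$ has the same core as $\theta(x)$.
2. Otherwise $D$ and $D'$ have the same outermost operator, and are equal if $D$ is $\tau$ or a variable. Each immediate subexpression $D_i$ of $D$ corresponds to the immediate subexpression $\mathrm{nf}(D_i\theta)$ of $D'$.

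*Proof.* (1) The expression $D\theta$ has the core of $\theta(x)$. On the path to this core, the only possible redexes are applied or negated abstractions, double negations, and $\neg\tau$. Contracting one of them preserves a core that is $\tau$ or a free variable. So does any reduction off the path.

(2) We use induction on $D$. The claim is clear for $\tau$ and variables. Otherwise, replace each $D_i$ in $D$ by $\mathrm{nf}(D_i\theta)$. It suffices to show that the result has no redex at its root.

Such a redex requires $D$ to be an application, a projection or a negation. Then $D_1$ is not a chain on a substituted variable, so by induction it keeps its outermost operator. Since $D$ is normal, the only remaining possibility is that $D_1$ is a case distinction and its argument $D_2$ has become an injection. If $D_2$ is a chain on a substituted variable, this contradicts (1). Otherwise it contradicts the inductive hypothesis. ∎

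Thus (2) applies whenever the core of $D'$ differs from the cores of all $\theta(x)$.

### 4.3. Undecidability

**Lemma 4.7 (Solutions yield proofs).** Let $G$ be an atom under $\Gamma$. Then $(*)$ has a solution if and only if $G$ is inhabited under $\Gamma$.

*Proof.* One direction was shown in Section 3.4. Conversely, let $D$ solve $(*)$. By Lemma 4.1 we may take $D$ normal. Since $D_G$ is normal, $\mathrm{nf}(D\sigma)=D_G$.

Both $u_1$ and $u_2$ have core $\tau$. Follow the path in $D_G$ from the root to $(k\,G\,\tau)$. After the initial abstraction it passes only through applications and projections. Each subexpression on it has as its core $y$, $k$ or a case distinction. Each subexpression of $(k\,G)$ has a variable as its core.

So Lemma 4.6(2) applies at all these positions. It shows that $D=[k:A']D_1$, where $D_1$ contains, outside all binders, a subexpression $(k\,G\,M)$. Hence

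$$\Gamma,\Delta,y:b,k:A'\vdash(k\,G\,M).$$

From $D\{w/y\}\equiv c$ we get $A'\{w/y\}\equiv A$. Substituting $w$ for $y$, and then using context conversion and generation, gives

$$\Gamma,\Delta,k:A\vdash M\{w/y\}:(X\,G).$$

Now substitute, in this order,

$$X:=[v:\tau]v,\qquad h:=[v:\tau][x:v]x,\qquad k:=[v:\tau][v\Rightarrow w_s].$$

These substitutions are well typed, and they turn $(X\,G)$ into a type congruent to $G$. Thus $G$ is inhabited under $\Gamma$. ∎

**Theorem 4.8 (The types of one expression encode provability).** Let $b$ be a simple type containing $\Rightarrow$ or $+$, and let $G$ be an atom under $\Gamma$.

1. In $\mathtt d^-$, we have $\Gamma\vdash U_b:T_G$ if and only if $G$ is inhabited under $\Gamma$.
2. In $\mathtt d$, some completion of $U_b$ has type $T_G$ under $\Gamma$ if and only if $G$ is inhabited under $\Gamma$.

*Proof.* A solution $D$ of $(*)$ gives the pair the type $[y!b]D$ under $\Gamma,\Delta$. In $\mathtt d$, take $D$ as the tag. Two abstractions, two applications and a conversion then give the type $T_G$.

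Conversely, suppose that $U_b$, or a completion of it, has type $T_G$. Apply generation to the two applications, the two abstractions and the pair. This gives $b'$ and $D$ such that $D$ is valid under $\Gamma,\Delta,y:b'$ and

$$w:b',\qquad c:D\{w/y\},\qquad ([y!b']D)\sigma\equiv T_G.$$

By generation, all types of $w$ are congruent to $b$, and all types of $c$ are congruent to $c$. So $D$ solves $(*)$. Both parts now follow from Lemma 4.7. ∎

In particular, by Lemma 4.4, every recursively enumerable set $S$ has the form

$$S=\{\,n\mid\Gamma_S\vdash U:T_{G_n}\ \text{in}\ \mathtt d^-\}.$$

The expression $U$ is not normal. For the completion problem, its redexes can be avoided by using the pair as a type. Take the basic instance of Definition 3.1, let $c'=\mathrm{nf}(c\sigma)$, and put

$$V_G=[f:[\Delta][\langle w,c\rangle\Rightarrow\tau]]\ [g:[x:T_G]x]\ (f\ u_1\ u_2\ (g\,\langle w,c'\rangle)).$$

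**Theorem 4.9 (Completion of normal expressions).** Let $G$ be an atom under a context $\Gamma$ of $\mathtt d$. Then $V_G$ satisfies (N) and (C), and is valid in $\mathtt d^-$ under the erasure of $\Gamma$. It has a valid completion under $\Gamma$ if and only if $G$ is inhabited under $\Gamma$ in $\mathtt d$.

*Proof.* Conditions (N) and (C) hold by inspection. Since $D_G\{w/y\}\equiv c'$ and $c':c'$, the second pair has type $T_G$ in $\mathtt d^-$. So $(g\,\langle w,c'\rangle)$ has type $\langle w,c'\rangle\equiv\langle w,c\rangle\sigma$, and $V_G$ is valid in $\mathtt d^-$.

Now give the two pairs tags $D$ and $E$. By generation, validity of this completion requires the following.

- For the first protected definition: $D$ is valid under $\Gamma,\Delta,y:b$, and $D\{w/y\}\equiv c$.
- For the application of $g$: $E\equiv D_G$.
- For the last argument of $f$: $[y\doteq w,c:D]\sigma\equiv[y\doteq w,c':E]$, and hence $D\sigma\equiv E$.

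So $D$ solves $(*)$. Conversely, any solution $D$ gives a valid completion with $E=D_G$. Lemma 4.7 completes the proof. ∎

In $\mathtt d^-$, case distinctions provide another way to impose two equations on one family. Write

$$e_1\parallel e_2\quad\text{for}\quad[[\tau\Rightarrow e_1]\,?\,[\tau\Rightarrow e_2]].$$

This is valid exactly when $e_1$ and $e_2$ have a common type. One direction is the rule (case). The other follows by generation, after substituting $\tau$ for the two unused bound variables. Put

$$K(H,p,q)=\langle[H\Rightarrow p],[p\Rightarrow\tau]\rangle\parallel\langle[H\Rightarrow q],[q\Rightarrow\tau]\rangle .$$

**Lemma 4.10 (Two branches).** In $\mathtt d^-$, let $H$ be valid under $\Gamma$, and let $p,q$ be distinct variables declared with type $\tau$. Then $K(H,p,q)$ is valid if and only if $H$ is inhabited.

*Proof.* If $g:H$, both pairs have the type $[y![H\Rightarrow\tau]][(y\,g)\Rightarrow\tau]$.

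Conversely, let $[y!b']D$ be a common normal type. By generation, $b'\equiv[H\Rightarrow\tau]$ and

$$D\{[H\Rightarrow p]/y\}\equiv[p\Rightarrow\tau],\qquad D\{[H\Rightarrow q]/y\}\equiv[q\Rightarrow\tau].$$

The right-hand sides have core $\tau$, while the substituted expressions have cores $p$ and $q$. By Lemma 4.6, $D=[x:D_1]D_2$, where the two instances of $D_1$ have normal forms $p$ and $q$.

If $D_1$ were not a chain on $y$, the same lemma would give $p=D_1=q$. So it is such a chain. It is neither $y$ nor $\neg y$, since their instances reduce to abstractions. A projection of $y$ or $\neg y$ is invalid. Hence the chain begins with $(y\,N)$ or $(\neg y\;N)$, and $\Gamma,y:b'\vdash N:H$. Substituting $[H\Rightarrow p]$ for $y$ gives an inhabitant of $H$ under $\Gamma$. ∎

The witnesses in $K$ are not passive. We now arrange that the decisive instance of $K$ occurs only in the family that a type checker has to find. Let $G$ be an atom under $\Gamma$, let $p,q$ be fresh, and put $H_1=[p\Rightarrow G]$, $\ H_2=[G\Rightarrow G]$ and $I=[x:G]x$. Define

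$$
\begin{aligned}
F_1&=[a:[H_1\Rightarrow\tau]]\,\big[\big(\langle a,[p\Rightarrow\tau]\rangle\parallel\langle a,[p\Rightarrow\tau]\rangle\big)\Rightarrow\tau\big],\\
F_2&=[a:[H_2\Rightarrow\tau]]\,[a':[H_2\Rightarrow\tau]]\,\big[\big(\langle a,[(a\,I)\Rightarrow\tau]\rangle\parallel\langle a',[(a'\,I)\Rightarrow\tau]\rangle\big)\Rightarrow\tau\big],\\
\Theta&=(\,p:\tau,\ q:\tau,\ f_1:F_1,\ f_2:F_2\,),\\
c_1&=(f_1\,[H_1\Rightarrow p]),\qquad c_2=(f_2\,[H_2\Rightarrow p]\,[H_2\Rightarrow q]),\\
W_G&=[\Theta]\,\big(\langle p,\langle p,c_1\rangle\rangle\parallel\langle G,\langle q,c_2\rangle\rangle\big).
\end{aligned}
$$

**Theorem 4.11 (Validity with passive witnesses).** The expression $W_G$ satisfies (N) and (P). In $\mathtt d^-$ it is valid under $\Gamma$ if and only if $G$ is inhabited under $\Gamma$.

*Proof.* The expression is normal, and each witness is a variable or $G$. The case distinction in $F_1$ is valid by a constant family, and that in $F_2$ by the family $[(y\,I)\Rightarrow\tau]$. Hence $F_1:F_1$ and $F_2:F_2$. By generation, the only normal types of $c_1$ and $c_2$ are

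$$C_1=[K(H_1,p,p)\Rightarrow\tau],\qquad C_2=[K(H_2,p,q)\Rightarrow\tau].$$

Substituting an atom for a variable creates no redex. By generation, the common normal types of the two outer pairs are therefore exactly the valid normal expressions $[y_1!\tau][y_2!\tau]D$ with

$$D\{p/y_1,\,p/y_2\}=C_1,\qquad D\{G/y_1,\,q/y_2\}=C_2 .$$

The first equation determines $D$, except that each occurrence of $p$ in $C_1$ may come from $p$, $y_1$ or $y_2$. The second substitution sends these three variables to the distinct expressions $p$, $G$ and $q$. So the equations have exactly one solution:

$$D=[K([y_1\Rightarrow G],p,y_2)\Rightarrow\tau].$$

By Lemma 4.10, it is valid exactly when $[y_1\Rightarrow G]$ is inhabited under $\Gamma,\Theta,y_1:\tau,y_2:\tau$. This holds if $G$ is inhabited under $\Gamma$. For the converse, substitute $F_i$ for $f_i$ and then $\tau$ for $p,q,y_1,y_2$, and apply the resulting inhabitant to $\tau$. ∎

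### 4.4. Decidability

**Lemma 4.12 (Passive witnesses discard little).** Let $a$ be passive and let $D$ be normal. Then $D\{a/y\}$ has a normal form $D'$, and

$$|D|\le(2|a|+4)\,|D'|.$$

If $D'$ contains no case distinction, neither does $D$.

*Proof.* Call an expression built from $y$ by projections and negations a *selector*. A normal selector $e$ with $j$ projections has size at most $2j+2$.

Evaluate $e\{a/y\}$ from the inside. A negation preserves passivity and the nesting depth of records. A projection either enters a record, which happens at most $|a|$ times, or is stuck and remains in the result. So $e\{a/y\}$ has a passive normal form $e'$, and $j\le|a|+|e'|$. It follows that $|e|\le(2|a|+4)|e'|$.

Replace every maximal selector $e$ in $D$ by $e'$. The operator immediately above it is not a projection or a negation, and $e'$ is not an abstraction, a case distinction or an injection. So no redex arises, and the result is $D'$. All nodes of $D$ outside the selectors survive in $D'$, which gives both claims. ∎

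**Theorem 4.13 (Completion with passive witnesses).** Let $\Gamma$ be a valid context of $\mathtt d$, and let $t$ be an expression of $\mathtt d^-$ satisfying (P). The valid completions of $t$ with normal tags form a finite set, computable from $\Gamma$ and $t$. This set is nonempty if $t$ has any valid completion.

*Proof.* The last claim follows by normalizing the tags, using Lemma 4.1(4,5). We compute the set by recursion on $t$.

If $t$ is not a pair, combine the completions of its immediate subexpressions, and keep the valid results, using Lemma 4.1(6). For an abstraction, treat the body once for each valid completion of the domain, under the extended context.

Let $t=\langle a,c\rangle$, and let $a',c'$ be completions found recursively. The expression $\mathrm{nf}(a')$ is passive, because it erases to $\mathrm{nf}(a)$. Compute the normal type $C$ of $c'$. If $[y\doteq a',c':D]$ is valid with $D$ normal, then $\mathrm{nf}(D\{\mathrm{nf}(a')/y\})=C$.

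Lemma 4.12 bounds $|D|$, and the free variables of $D$ are among $y$ and those of $\Gamma$. So there are finitely many candidates, and we test each for validity. ∎

The next result is an instance of bidirectional type checking, cf. [Coq96].

**Theorem 4.14 (Normal expressions without case distinctions).** In $\mathtt d^-$, let $\Gamma$ be a valid context and let $t$ satisfy (N) and (C). It is decidable whether $t$ is valid, and whether $t$ has a given valid normal type $T$.

*Proof.* We decide both questions by recursion on $t$. At the same time we show that a valid elimination has exactly one normal type, and compute it.

The normal type of a variable is the normal form of its declared type. For $\neg e$, $e.i$ and $(e\,a)$, Lemma 4.2 lets us reject unless $e$ is an elimination. Compute the normal type of $e$. It determines whether (neg), (ch), (pr) or (appl) applies, and determines the result. For (appl) it also gives the valid normal type against which $a$ is checked. To check an elimination against $T$, compare $T$ with its normal type.

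Any other $t$ is valid exactly when its immediate subexpressions are. For a pair this follows by taking a type of the second component as a constant family. For an abstraction, check the domain before extending the context.

To check such a $t$ against $T$, generation prescribes the outermost operator of $T$, and $T$ supplies the types for the subexpressions. In particular, $\langle a,c\rangle:[y!b]D$ holds exactly when $a:b$ and $c:\mathrm{nf}(D\{a/y\})$. The latter type is valid once the first check has succeeded. The annotation of an abstraction or injection must equal the corresponding part of $T$. All recursive calls are on proper subexpressions of $t$. ∎

**Theorem 4.15 (Passive witnesses without case distinctions).** In $\mathtt d^-$, let $\Gamma$ be a valid context without case distinctions, and let $t$ satisfy (C) and (P). The normal types of $t$ form a finite set, computable from $\Gamma$ and $t$. None of them contains a case distinction.

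*Proof.* We use recursion on $t$. If $t$ is not a pair, generation determines its normal types from the context and the normal types of its immediate subexpressions. For example, those of $(a\,b)$ are the expressions $\mathrm{nf}(E\{b/x\})$, where $[x:B]E$ is a normal type of $a$ and $B$ is one of $b$. Substitution and reduction introduce no case distinction.

The normal types of $\langle a,c\rangle$ are the expressions $[y!b]D$ such that

- $b$ is a normal type of $a$;
- $D$ is normal and valid under $\Gamma,y:b$;
- $\mathrm{nf}(D\{\mathrm{nf}(a)/y\})$ is a normal type of $c$.

By Lemma 4.12, the last condition leaves a computable finite set of normal candidates $D$, none with a case distinction. Theorem 4.14 decides their validity. ∎

### 4.5. The classification

**Theorem 4.16 (Classification).** Impose any subset of the restrictions (N), (C), (P) on closed expressions of $\mathtt d^-$.

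1. Validity is decidable if the subset contains (C) and at least one of (N) and (P). Otherwise it is $\Sigma^0_1$-complete.
2. The existence of a valid completion is decidable if the subset contains (P). Otherwise it is $\Sigma^0_1$-complete, even for expressions known to be valid in $\mathtt d^-$.

*Proof.* The decidable cases are Theorems 4.13–4.15. Both problems are recursively enumerable, by searching through derivations.

For hardness, choose a $\Sigma^0_1$-complete set $S$. By Lemma 4.4, together with Theorems 4.8, 4.11 and 4.9 respectively, each of the following is equivalent to $n\in S$.

- The expression $[\Gamma_S]([T_{G_n}\Rightarrow\tau]\;U)$, which satisfies (C), is valid.
- The expression $[\Gamma_S]W_{G_n}$, which satisfies (N) and (P), is valid.
- The valid expression $[\Gamma_S]V_{G_n}$, which satisfies (N) and (C), has a valid completion.

These cover all remaining subsets. ∎

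The boundary can also be stated in terms of the types of the witnesses.

**Corollary 4.17 (Which witnesses need a tag).**

1. Let $b$ be a simple type. The existence of a valid completion in which the witnesses of all input pairs have type $b$ is decidable if and only if $b$ is built from $\tau$ by products alone.
2. Let $m$ be a norm, and consider closed expressions whose witnesses all have norm $m$. Completion is decidable if and only if $m=\tau$. The same holds for validity under restriction (C).

In all undecidable cases, one pair with a fixed closed witness suffices.

*Proof.* If $b$ is built by products alone, generation and induction show that every normal expression of type $b$ is passive. Run the algorithm of Theorem 4.13, discarding witnesses of other types. Witnesses of norm $\tau$ also have passive normal forms, so Theorems 4.13 and 4.15 apply to them.

For every other simple type $b$, use $[\Gamma_S]([T_{G_n}\Rightarrow\tau]\;U_b)$ and Theorem 4.8. Every norm other than $\tau$ is the norm of a simple type built with $\Rightarrow$ alone, and for such a type this expression satisfies (C). ∎

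## 5. Comparison to other systems and possible variations

### 5.1. The $\lambda\Pi$-calculus with dependent pairs

The expression $U$ uses $\tau:\tau$ and abstraction over a type family. Neither is needed for undecidability.

Let $\lambda\Pi\Sigma^-$ have kinds $\Pi\vec x{:}\vec A.\mathsf{type}$. Its types are declared families applied to objects, $\Pi x{:}A.B$, and $\Sigma x{:}A.B$. Its objects are variables, $\lambda x{:}A.M$, applications, projections and unannotated pairs. It has the usual rules, with conversion generated by $\beta$ and the two projection rules.

**Theorem 5.1 (Unannotated pairs in $\lambda\Pi$).** Type checking in $\lambda\Pi\Sigma^-$ is $\Sigma^0_1$-complete, even for a fixed context, a fixed type, and objects containing one pair.

*Proof.* Type checking is recursively enumerable. For hardness, take a $\Sigma^0_1$-complete set $S$, and extend $\Gamma_S$ to a context $\Gamma$ by $P:o\to\mathsf{type}$ and $r:P\,0$. Put

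$$
\begin{aligned}
M_n&=\big(\lambda x{:}o.\ \lambda h{:}(G_n\to P\,x).\ \langle\lambda z{:}o.\,0,\ \lambda k{:}(P\,x\to o).\,r\rangle\big)\ 0\ (\lambda v{:}G_n.\,r),\\
T&=\Sigma y{:}(o\to o).\ \Pi k{:}(P\,0\to o).\ P\,(y\,(k\,r)).
\end{aligned}
$$

If $n\in S$, take a Horn proof $g:G_n$. The family $\Pi k{:}(P\,x\to o).\,P\,(y\,(k\,(h\,g)))$ shows that $\Gamma\vdash M_n:T$.

Conversely, translate $\lambda$ and $\Pi$ to universal abstraction, $\Sigma$ to existential abstraction, and $\mathsf{type}$ to $\tau$. By induction on derivations, well-formed kinds and types become valid in $\mathtt d^-$, and typings of objects are preserved.

So suppose that $\Gamma\vdash M_n:T$ in $\mathtt d^-$. As in Theorem 4.8, generation gives a valid normal family $D$ with

$$D\{[o\Rightarrow0]/y\}\equiv[[(P\,x)\Rightarrow o]\Rightarrow(P\,0)]$$

and

$$D\{0/x,\,[G_n\Rightarrow r]/h\}\equiv[k:[(P\,0)\Rightarrow o]](P\,(y\,(k\,r))).$$

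In the second equation, the substituted expressions have cores $0$ and $r$. By Lemma 4.6, $D=[k:A'](P\,(y\,(k\,N)))$ for some $A'$ and $N$. Substituting for $y$ and using the first equation, we find that $(P\,x)$ is inhabited under the first-order context

$$\Gamma,\ x:o,\ h:[G_n\Rightarrow(P\,x)],\ k:[(P\,x)\Rightarrow o].$$

By Lemmas 4.2 and 4.4(1), a normal inhabitant has head $h$, since the only other declaration ending in $P$ is $r:(P\,0)$. Its argument inhabits $G_n$. By Lemma 4.4(2), $n\in S$. ∎

### 5.2. Omitted annotations

The closest earlier result known to us is Dowek's theorem that typability of pure $\lambda$-terms in the $\lambda\Pi$-calculus is undecidable [Dow93]. Barthe and Sørensen study pure type systems without domain annotations in general [BS00]. For second-order existential types, undecidability is known in domain-free and type-free styles [NTKN08, FS09]. In all these settings, the types of $\lambda$-bound variables are missing. Theorems 4.8 and 5.1 retain them and omit only the family of one pair.

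### 5.3. Matching and inhabitation

The conditions $(*)$ form a higher-order matching problem, and Dowek proved that third-order matching with dependent types is undecidable [Dow91]. That theorem does not directly apply here, since a missing tag produces only equations of a special form. In $(*)$, one equation instantiates the witness variable and the other instantiates the surrounding context.

The use of discarded arguments is a familiar device in matching. The reduction from Horn programs follows the usual proofs that inhabitation in $\lambda\Pi$ is undecidable, e.g. [BS96]. The finite search in Theorem 4.13 is analogous to second-order matching [HL78].

### 5.4. Limitations

All results concern conversion without $\eta$-rules, as in [Web20].

Theorem 4.16 covers every combination of (N), (C) and (P), but one finer question remains open. We do not know whether validity in $\mathtt d^-$ is decidable when case distinctions are allowed and every witness has norm $\tau$. The expression $W_G$ uses variables of function type as witnesses. The algorithm of Theorem 4.15 would have to test families that themselves contain case distinctions.

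## References

- **[BS96]** M. Bezem and J. Springintveld. A simple proof of the undecidability of inhabitation in λP. *Journal of Functional Programming* 6(5), 1996.
- **[BS00]** G. Barthe and M. H. Sørensen. Domain-free pure type systems. *Journal of Functional Programming* 10(5), 2000.
- **[Coq96]** T. Coquand. An algorithm for type-checking dependent types. *Science of Computer Programming* 26, 1996.
- **[Dow91]** G. Dowek. L'indécidabilité du filtrage du troisième ordre dans les calculs avec types dépendants ou constructeurs de types. *C. R. Acad. Sci. Paris*, Série I, 312, 1991. arXiv:2309.11819.
- **[Dow93]** G. Dowek. The undecidability of typability in the lambda-Pi-calculus. *TLCA*, 1993.
- **[FS09]** K. Fujita and A. Schubert. Existential type systems with no types in terms. *TLCA*, 2009.
- **[HL78]** G. Huet and B. Lang. Proving and applying program transformations expressed with second-order patterns. *Acta Informatica* 11, 1978.
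- **[KOR93]** J. W. Klop, V. van Oostrom and F. van Raamsdonk. Combinatory reduction systems: introduction and survey. *Theoretical Computer Science* 121, 1993.
- **[Luo89]** Z. Luo. ECC, an extended calculus of constructions. *LICS*, 1989.
- **[NTKN08]** K. Nakazawa, M. Tatsuta, Y. Kameyama and H. Nakano. Undecidability of type-checking in domain-free typed lambda-calculi with existence. *CSL*, 2008.
- **[SS82]** J. Šebelík and P. Štěpánek. Horn clause programs for recursive functions. In K. L. Clark and S.-Å. Tärnlund (eds.), *Logic Programming*, Academic Press, 1982.
- **[Web20]** M. Weber. An extended type system with lambda-typed lambda-expressions. *Logical Methods in Computer Science* 16(4:12), 2020. arXiv:1803.10143.
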